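\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\as}{a^\star}
\newcommand{\cs}{c^\star}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lo}{\chi_{\mathrm{lo}}}
\newcommand{\hi}{\chi_{\mathrm{hi}}}

\begin{document}
\title{Feedback graph regret bounds for correlated rewards:\\
instance optimality and its computational limits}
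\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-armed stochastic bandits with a feedback graph and arbitrarily correlated rewards, the model in which Lykouris, Tardos and Wali analyzed UCB and Thompson Sampling. We determine the optimal asymptotic regret for every graph and every joint distribution with a unique best arm. When the degree and the number of reward values are bounded, we give an algorithm that is within a factor $\tilde O(k)$ of a local minimax lower bound, on every instance and at every horizon $T$. Our main result is that this cannot be done efficiently. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm comes within $\mathrm{poly}(k)\,T^{1/2-\gamma}$ of either benchmark for any $\gamma>0$, even with binary rewards and degree six. UCB and Thompson Sampling, which ignore correlations, already achieve the exponent $1/2$. The barrier is governed by treewidth: our algorithm is efficient for logarithmic treewidth, and hardness holds on every bounded-degree graph family of large treewidth. The proof turns the zero-knowledge protocol for $3$-coloring into a bandit instance.
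\end{abstract}

\section{Introduction}
In a stochastic bandit problem a learner repeatedly selects one of $k$ arms and tries to earn almost as much as the arm $\as$ with the highest mean. How well this can be done depends on what a selection reveals. In the model of Mannor and Shamir \cite{MS11} the arms are the nodes of a graph $G$, and selecting an arm reveals the rewards of its neighbors along with its own.

Lykouris, Tardos and Wali \cite{LTW20} showed that UCB and Thompson Sampling profit from this feedback with no change to their selection rules. The resulting algorithms, UCB-N and TS-N, have regret $O(S(F)\ln T\ln(kT))$ on a reward distribution $F$, where
\[
S(F)=\max_{I\text{ independent in }G}\ \sum_{a\in I\setminus\{\as\}}\frac1{\Delta(a)}
\]
and $\Delta(a)$ is the gap between the means of $\as$ and $a$. Their worst-case regret is $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number. The model of \cite{LTW20} lets $F$ be an arbitrary joint distribution, because arms that reveal each other, such as nearby locations, tend to be strongly correlated. The algorithms tolerate this correlation, but they keep separate statistics for each arm and make no use of it.

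The potential gain is large. Suppose that $G$ is a path and all arms pay the outcome of one fair coin, except that with total probability $\varepsilon$ the coin shows $0$ and the last arm pays $1$. Then $S(F)$ is of order $k/\varepsilon$. Yet $O(k\ln T/\varepsilon)$ selections of each arm reveal the bonus and confirm that other neighbors almost never disagree. Each selection costs at most $\varepsilon$, so regret $O(k^2\ln T)$ suffices however small $\varepsilon$ is. This leads us to ask:
\begin{quote}
\emph{What is the best regret that correlated side observations allow, and can an efficient algorithm attain it?}
\end{quote}

\subsection{Our contribution}
We show that a learner can exploit all of the dependence between rewards without knowing it in advance, and that doing so is computationally intractable. The intractability appears with an explicit list of arms, a fixed and known graph, and at most seven bits of feedback per step.

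\paragraph{Our results.}
As a warm-up, Section~\ref{sec:warm} shows that the optimal asymptotic regret is exactly $\cs(F)\ln T$, where $\cs$ is the value of a Graves--Lai program. This holds for every graph and every distribution on $[0,1]^k$ with a unique best arm (Theorem~\ref{thm:asym}). Section~\ref{sec:ucr} turns to finite horizons. We define a local complexity $C_T(F)$, prove that it is a local minimax lower bound (Theorem~\ref{thm:local}), and give an algorithm with regret $\tilde O(kq^{D+1})\,C_T(F)+1$ for degree $D$ and $q$ reward values (Theorem~\ref{thm:ucr}).

Our main result is in Section~\ref{sec:hard}. Unless $\mathrm{NP}=\mathrm{RP}$, there are no constants $c,\gamma>0$ for which a polynomial-time algorithm guarantees
\begin{equation}\label{eq:goal}
R_T(F)\le T^{1/2-\gamma}\,\bigl(k+C_T(F)+\cs(F)\bigr)^{c}
\quad\text{for all $T$ and all $F$ with a unique best arm}
\end{equation}
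(Theorem~\ref{thm:main}). On the hard instances, the general algorithm of Section~\ref{sec:ucr} has regret $\tilde O(k^2)$. UCB-N and TS-N satisfy \eqref{eq:goal} with $\gamma=0$ up to logarithms. So by this measure no efficient algorithm improves on their exponent.

Section~\ref{sec:tw} locates the barrier. On bounded-degree graphs, \eqref{eq:goal} is efficiently attainable if the treewidth is $O(\log k)$. Under a standard circuit lower bound hypothesis, it is not efficiently attainable on \emph{any} family whose treewidth exceeds every power of $\log k$ (Theorem~\ref{thm:tw}). Restrictions on $D$ and $q$ are needed even with unlimited computation (Proposition~\ref{prop:degree}).

\paragraph{Our techniques.}
Each selection shows a small window of one random vector. If the windows always satisfy certain constraints, then the vector satisfies every logical consequence of those constraints. Such a consequence can order two arms that are never seen together, so an optimal learner has to draw it.

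We let the windows be the edges of a randomly permuted $3$-coloring, as in the protocol of Goldreich, Micali and Wigderson \cite{GMW91}. \emph{Soundness} of the protocol makes the instance statistically easy, because cheap local checks certify the best arm. \emph{Zero knowledge} makes it computationally hard, because the feedback can be simulated without knowing the best arm. A learner with small regret, run against the simulator, solves satisfiability.

\subsection{Related Work}
Stochastic bandits with feedback graphs were introduced by Caron et al.\ \cite{CKLB12}. Elimination algorithms with bounds based on domination and independence appear in \cite{BES14,CHK16}. Mehta \cite{Meh23} replaced a factor $\ln T$ in \cite{LTW20} by $O(1+\ln\alpha)$. Instance-optimal algorithms are studied in \cite{WGS15,APCSS22,MMZ22}. These guarantees depend only on the marginals, and the matching lower bounds concern independent rewards. Covariances have been exploited in semi-bandits \cite{PPV20} and in best-arm identification \cite{SBV23}, and reward differences along graph edges in \cite{DGM11}. Our benchmarks depend on the whole joint distribution.

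The asymptotic lower bound goes back to Lai and Robbins \cite{LR85} and Graves and Lai \cite{GL97}. It is attained for parametric or dominated families under regularity conditions in \cite{CMP17,LS17,DM23,WF23}. Our warm-up follows the three-stage scheme of \cite{LS17,DM23} and removes such conditions for the present model. The local complexity is modeled on the hardest-local-alternative benchmarks of \cite{CL15,ZCDL16}. Our finite-time algorithm balances regret against information, as do information-directed sampling \cite{RV14} and the method of Foster et al.\ \cite{FKQR21}.

Deciding whether given marginals come from one joint distribution is NP-hard \cite{Pit91} and is easy on junction trees \cite{Vor62,WJ08}. The problem arises in statistics with missing data \cite{BS23}, and its quantum version was linked to zero knowledge in \cite{BG20}. These facts do not give a regret lower bound, since a learner is promised consistent marginals and need not solve any particular program. Our use of grid minors follows the analogous result for inference in graphical models \cite{CSH08}. Gaps between statistical and computational efficiency are known in reinforcement learning with exponentially many states \cite{KLLM22}. We know of no earlier one for instance-optimal regret with an explicit list of arms.

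\section{Model}
\paragraph{Correlated rewards with graph-based feedback.}
The learner is given an undirected graph $G$ on a set $V$ of $k\ge2$ arms and a horizon $T$. An \emph{instance} is an unknown distribution $F$ on $[0,1]^V$. At each step $t$ the learner selects an arm $a^t$, possibly at random, and a vector $r^t\sim F$ is drawn independently of the past. The learner earns $r^t(a^t)$ and observes the restriction of $r^t$ to the closed neighborhood $N[a^t]$. We call the restriction of a vector to $N[a]$ its \emph{view} at $a$, and write $F_a$ for the law of that view. An algorithm is \emph{efficient} if its total running time is polynomial in $k$ and $T$.

\paragraph{Regret.}
Let $\mu(a)$ be the mean of arm $a$, let $\as$ be a best arm, and let $\Delta(a)=\mu(\as)-\mu(a)$. The regret is $R_T(F)=\E\sum_{t\le T}\Delta(a^t)$. Other instances $F'$ and $F^j$ have means $\mu',\mu^j$ and gaps $\Delta',\Delta^j$, each measured from its own best arm.

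\paragraph{Divergences.}
We use total variation $\TV$, relative entropy $\KL$, and the squared Hellinger distance $h(P,Q)=1-\int\sqrt{dP\,dQ}$. For every event $A$ and every $|x|\le1/4$,
\begin{equation}\label{eq:div}
\begin{gathered}
h\le\TV\le\sqrt{2h},\qquad 2h\le\KL,\qquad
\bigl(\sqrt{P(A)}-\sqrt{Q(A)}\bigr)^2\le2h(P,Q),\\
h\bigl(\Ber(\tfrac12+x),\Ber(\tfrac12)\bigr)\le x^2.
\end{gathered}
\end{equation}
We also use that $\KL$ is jointly lower semicontinuous under weak convergence \cite{Pos75}.

\section{Warm-up: the optimal asymptotic regret}\label{sec:warm}
In this section all instances faced by the learner have a unique best arm. Let $\Alt(a)$ be the set of distributions $F'$ on $[0,1]^V$ with $\mu'(b)\ge\mu'(a)$ for some $b\ne a$. This set is weakly compact. Call $x\in(0,\infty)^V$ \emph{feasible} if $\sum_a x_a\KL(F_a\|F'_a)\ge1$ for all $F'\in\Alt(\as)$, and define
\[
\cs(F)=\inf_{x\text{ feasible}}\ \sum_a x_a\Delta(a).
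\]
The infimum is finite by Pinsker's inequality. An algorithm is \emph{consistent} if $R_T(F)=o(T^\gamma)$ for every such instance and every $\gamma>0$.

We cannot assume that $\cs$ is continuous, so we look for an allocation that works near the empirical distribution. Let $J=\max\{1,\lfloor\ln\ln T\rfloor\}$, and write $[P]$ for the law $P$ after rounding all rewards down to multiples of $1/J$. Given laws $Q=(Q_a)$ of rounded views and an arm $\hat a$, call $x$ \emph{safe} if
\[
\sum_a x_a\KL\bigl(Q'_a\,\|\,[F'_a]\bigr)\ge1+\frac1J
\]
for all $F'\in\Alt(\hat a)$ and all laws $Q'$ of rounded views with $\max_a\TV(Q'_a,Q_a)\le1/J$.

\begin{algorithm}[ht]
\caption{Plan, confirm and commit}\label{alg:plan}
\begin{algorithmic}
\STATE Select each arm $\lceil\sqrt{\ln T}\rceil$ times. Compute the empirical laws $Q_a$ of the rounded views, the empirical best arm $\hat a$, and the empirical gaps $\hat\Delta$.
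\STATE Choose a safe $x\in\{1/J,2/J,\dots,J\}^V$ that minimizes $\sum_a x_a\hat\Delta(a)$.
\STATE Select each arm $a$ another $\lceil x_a\ln T\rceil$ times. Let $Q'_a$ be the empirical law of the new rounded views.
\STATE If $\max_a\TV(Q'_a,Q_a)\le1/J$, select $\hat a$ in all remaining steps.
\STATE If this test fails, or no safe $x$ exists, run UCB-N in the remaining steps.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:asym}
For every graph and every $F$ with a unique best arm, Algorithm~\ref{alg:plan} satisfies $R_T(F)/\ln T\to\cs(F)$. Every consistent algorithm satisfies $\liminf_T R_T(F)/\ln T\ge\cs(F)$.
\end{theorem}
\begin{proof}
The lower bound is the usual change of measure plus a compactness argument; see Appendix~\ref{app:warm}. For the upper bound, fix $\xi>0$ and let $x^\circ$ be $1+\xi$ times a feasible vector. Call the first sample \emph{good} if $\hat a=\as$ and, for all $a$, $|\hat\Delta(a)-\Delta(a)|\le1/J^2$ and $\TV(Q_a,[F_a])\le1/(2J)$. A rounded view takes at most $(J+1)^k$ values. So by Hoeffding's inequality the sample is good with probability $1-o(1/\ln^2T)$.

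For large $T$, the vector $x^\circ$ is safe for every good sample. Otherwise there are violating pairs $(Q',F')$ along a sequence with $J\to\infty$. Along it $Q'_a\to F_a$ weakly, and along a subsequence $[F']$ converges to some $F''\in\Alt(\as)$. Lower semicontinuity gives $\sum_a x^\circ_a\KL(F_a\|F''_a)\le1$, whereas this sum is at least $1+\xi$.

Rounding $x^\circ$ up to the grid keeps it safe. On a good sample the chosen $x$ therefore satisfies $\sum_a x_a\Delta(a)\le\sum_a x^\circ_a\Delta(a)+3k/J$. The two samples then cost at most $(\sum_a x^\circ_a\Delta(a)+o(1))\ln T$. The second sample is also within $1/(2J)$ of the true rounded laws with probability $1-o(1/\ln^2T)$, in which case the algorithm commits to $\as$. The samples always cost $O(J\ln T)$, and UCB-N has regret $O(\ln^2T)$ \cite{LTW20}. So on the exceptional events these contribute $o(1)$.

It remains to bound the probability of a wrong commitment. Condition on a first sample with $\hat a\ne\as$, so that $F\in\Alt(\hat a)$. By the method of types and safety, each value of $Q'$ that passes the test has probability at most
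\[
\exp\Bigl(-\ln T\sum_a x_a\KL(Q'_a\|[F_a])\Bigr)\le T^{-1-1/J}.
\]
There are at most $(J\ln T+2)^{k(J+1)^k}$ values of $Q'$, which is at most $T^{1/J}$ for large $T$. Wrong commitments thus add at most $1$ to the regret. Taking the infimum over $x^\circ$ and $\xi$ gives $\limsup_T R_T/\ln T\le\cs(F)$. In particular the algorithm is consistent, so the limit exists.
\end{proof}

\section{Upper Confidence Regret}\label{sec:ucr}
Theorem~\ref{thm:asym} does not say how large $T$ has to be. We now give a guarantee for every horizon. In this section $G$ has maximum degree $D$, and all instances take rewards in a known set $\Sigma\subset[0,1]$ of size $q$. A view then takes at most $m=q^{D+1}$ values.

\paragraph{Local complexity.}
No positive bound on $R_T(F)$ holds for all algorithms, since one of them always selects $\as$. We instead ask how much regret is forced on instances that the learner has not yet distinguished from $F$.

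\begin{definition}
The \emph{local complexity} of $F$ is
\[
C_T(F)=\sup_{F^1,F^2,F^3}\ \min_{a\in V}\ \frac{\Delta^1(a)+\Delta^2(a)+\Delta^3(a)}{1/T+\max_j h(F_a,F^j_a)} .
\]
\end{definition}

An algorithm can be run against any family $P=(P_a)$ of view laws, whether or not they come from a joint distribution. The next lemma compares two such runs.

\begin{lemma}\label{lem:change}
Let $P,Q$ be families of finitely supported view laws, let $\rho_a\ge h(P_a,Q_a)$, and let $0<\beta<1$. Let $\tau$ be the first $t$ with $\sum_{s\le t}\rho_{a^s}\ge\beta$, or $T$ if there is none. Then the laws of $(a^1,\dots,a^\tau)$ under $P$ and $Q$ are within $\sqrt{2\beta}$ in total variation.
\end{lemma}
\begin{proof}
Consider the transcript consisting of the first $\tau$ arms and the first $\tau-1$ views. Write $h_a=h(P_a,Q_a)$, and let $\E^*$ refer to the run in which the view at $a$ has law $\sqrt{P_aQ_a}/(1-h_a)$. Arms with $h_a=1$ contribute no view to the transcript. The algorithm's selection probabilities are common to all three runs. So the Hellinger affinity of the two transcript laws equals $\E^*\prod_{s<\tau}(1-h_{a^s})$. The product is always at least $1-\beta$, and \eqref{eq:div} gives the claim.
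\end{proof}

\begin{theorem}\label{thm:local}
For every $C<C_T(F)$ there are three instances with the following property. Every algorithm suffers expected regret at least $C/1296$ on one of them, $F^j$, by a stopping time up to which its selections under $F$ and under $F^j$ are within $1/6$ in total variation.
\end{theorem}
\begin{proof}
Choose $F^1,F^2,F^3$ with $\sum_j\Delta^j(a)\ge C\rho_a$ for all $a$, where $\rho_a=1/T+\max_jh(F_a,F^j_a)$. Apply Lemma~\ref{lem:change} with $\beta=1/72$. The threshold is always reached because $\rho_a\ge1/T$. Hence $\sum_j\sum_{s\le\tau}\Delta^j(a^s)\ge C/72$ in every run. For some $j$, the event $\sum_{s\le\tau}\Delta^j(a^s)\ge C/216$ has probability at least $1/3$ under $F$, and therefore at least $1/6$ under $F^j$.
\end{proof}

\paragraph{The UCR algorithm.}
Let $n_a$ be the number of selections of $a$ before step $t$, let $\hat F_a$ be the empirical law of the resulting views, and let $L=\ln(2kmT^2)$. The confidence set $K_t$ consists of the distributions $F'$ on $\Sigma^V$ with
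\[
\Bigl|\sqrt{F'_a(y)}-\sqrt{\hat F_a(y)}\Bigr|\le\sqrt{L/n_a}
\qquad\text{for all $a$ with $n_a\ge1$ and all views $y$.}
\]
Each constraint confines $F'_a(y)$ to an interval, so $K_t$ is a polytope.

\begin{algorithm}[ht]
\caption{Upper Confidence Regret (UCR)}\label{alg:ucr}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Choose $x\ge0$ with $\sum_a\frac{x_a}{n_a+1}=1$ that minimizes $U_t(x)=\max_{F'\in K_t}\sum_a x_a\Delta'(a)$.
\STATE Select arm $a$ with probability $x_a/\|x\|_1$. If $K_t$ is empty, select any arm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on the fact that, in a convex set, three instances are almost as hard as any prior.

\begin{lemma}\label{lem:three}
Let $\nu$ be a finitely supported distribution on a convex set $K$ of instances, and let $\ell=\lceil\log_2k\rceil$. There are $F^1,F^2,F^3\in K$ with $\E_{F'\sim\nu}\Delta'(a)\le\ell\sum_j\Delta^j(a)$ for all arms $a$.
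\end{lemma}
\begin{proof}
Let $f(F')=\max_a\mu'(a)$. Draw $F'\sim\nu$ and encode one of its best arms by $\ell$ bits. Let $M_i\in K$ be the conditional expectation of $F'$ given the first $i$ bits. The encoded arm is also best for $M_\ell$, so $\E f(M_\ell)=\E f(F')$. With $F^1=M_0$ we get
\[
\E\Delta'(a)=\Delta^1(a)+\Gamma,\qquad \Gamma=\sum_{i=1}^{\ell}\E\bigl[f(M_i)-f(M_{i-1})\bigr].
\]
For some $i$ and some value of the first $i-1$ bits, the conditional expected increment is at least $\Gamma/\ell$. Let $F^2,F^3$ be the possible values of $M_i$ there, with probabilities $\theta$ and $1-\theta$. The increment equals $\min_a[\theta\Delta^2(a)+(1-\theta)\Delta^3(a)]$. So $\Gamma\le\ell(\Delta^2(a)+\Delta^3(a))$ for all $a$.
\end{proof}

\begin{theorem}\label{thm:ucr}
For every instance $F$ and every $T$, UCR satisfies
\[
R_T(F)\le O\bigl(k\,mL\,\log k\,\log(2T)\bigr)\cdot C_T(F)+1 .
\]
If $G$ has treewidth $w$ and $\Sigma$ is rational, it can be implemented in time polynomial in $k$, $T$, $q^{(w+1)(D+1)}$ and the bit length of $\Sigma$.
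\end{theorem}
\begin{proof}
By the Chernoff bound and \eqref{eq:div}, an empirical frequency $\hat p$ of $n$ samples satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{L/n}$ except with probability $2e^{-L}$. A union bound shows that $F\in K_t$ for all $t$ except with probability $1/T$. So steps with $F\notin K_t$ contribute at most $1$ to the regret.

Suppose $F\in K_t$. Every $F'\in K_t$ has $h(F_a,F'_a)\le2mL/n_a$ when $n_a\ge1$. Hence, for all $a$,
\begin{equation}\label{eq:radius}
\frac1T+h(F_a,F'_a)\le\frac{5mL}{n_a+1}.
\end{equation}
Gaps are convex in the instance, so the maximum in $U_t$ is attained at a vertex of $K_t$. The minimax theorem gives
\[
\min_xU_t(x)=\max_\nu\min_a\,(n_a+1)\,\E_{F'\sim\nu}\Delta'(a),
\]
where $\nu$ ranges over distributions on the vertices. Replace $\nu$ by the three instances of Lemma~\ref{lem:three}, and take the arm that minimizes their ratio in the definition of $C_T(F)$. By \eqref{eq:radius}, $\min_xU_t(x)\le B:=5mL\ell\,C_T(F)$.

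The conditional expected regret of the step is thus at most $B/\|x\|_1$. By the normalization of $x$, the quantity $1/\|x\|_1$ is the conditional expectation of $1/(n_{a^t}+1)$. The latter terms sum to at most $k(1+\ln T)$ in every run, which proves the regret bound.

For the running time, round the confidence intervals outward to multiples of $1/T$. This changes \eqref{eq:radius} by a constant factor. Compute a tree decomposition of width at most $2w+1$ in time $2^{O(w)}k$ \cite{Kor21}, and replace each bag by its closed neighborhood. The result is a tree decomposition with bags of size at most $2(w+1)(D+1)$, in which each $N[a]$ lies in a bag. Laws on the bags that agree on intersections of adjacent bags extend to a joint distribution \cite{Vor62,WJ08}. So $\max_{F'\in K_t}\sum_a x_a(\mu'(b)-\mu'(a))$ is a linear program of the stated size for each arm $b$. Dualizing these $k$ programs turns the minimization of $U_t$ into a single linear program.
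\end{proof}

\begin{remark}
One can also retain the bound $O(S(F)\ln T\ln(kT))$. Run UCR and the elimination algorithm of \cite{LTW20} on separate data, and charge each for its certified regret. UCR is charged $U_t(x)/\|x\|_1$ per step. In its $g$-th round, elimination is charged $\min\{1,w_g\}$ per step, where $w_g=O(\sqrt{\ln(kT)/g})$ bounds the gaps of the active arms. It is charged nothing once one arm is left. Until then round $g$ has at most $2w_gS(F)$ steps, so its total charge is $O(S(F)\ln T\ln(kT))$. Giving each step to the algorithm with the smaller total charge attains the better of the two bounds, up to a constant factor.
\end{remark}

\section{The computational barrier}\label{sec:hard}
We now prove our main result. We first give a condition under which an instance is statistically easy, and a condition under which a good learner can be run without access to the instance. We then construct instances that meet both.

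\begin{definition}\label{def:check}
Let $0<\varepsilon\le1/20$. A finitely supported instance $F$ is \emph{$\varepsilon$-checkable} if there are a set of arms $\cC\ni\as$ and an event $\cE$, determined by the view at one arm of $\cC$, such that:
\begin{itemize}
\item[(i)] $F(\cE)=\varepsilon$, and every arm outside $\cC$ has gap at least $1/8$.
\item[(ii)] Call $r\in[0,1]^V$ \emph{legal} if its view at each $a\in\cC$ lies in the support of $F_a$. Every legal $r$ satisfies $|r(\as)-r(a)-\mathbf 1_{\cE}(r)|\le\varepsilon/4$ for all $a\in\cC\setminus\{\as\}$.
\end{itemize}
\end{definition}
The arms in $\cC\setminus\{\as\}$ then have gaps in $[3\varepsilon/4,5\varepsilon/4]$. The path in the introduction is an example. Note that (ii) must hold for all legal vectors, including those outside the support of $F$.

\begin{lemma}\label{lem:easy}
Every $\varepsilon$-checkable instance has $C_T(F)=O(k)$ and $\cs(F)=O(k^2)$, with absolute constants.
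\end{lemma}
\begin{proof}
Let $F'$ be any instance and let $\rho\ge\max_{a\in\cC}h(F_a,F'_a)$. By \eqref{eq:div}, a vector drawn from $F'$ is illegal with probability at most $2k\rho$, and $\varepsilon/2-2\rho\le F'(\cE)\le2\varepsilon+4\rho$. The absolute value in (ii) never exceeds $2$. Taking expectations under $F'$ gives
\begin{equation}\label{eq:sandwich}
\varepsilon/4-6k\rho\ \le\ \mu'(\as)-\mu'(a)\ \le\ 3\varepsilon+8k\rho
\qquad\text{for all }a\in\cC\setminus\{\as\}.
\end{equation}
Let $h_0=2^{-11}$. If $h(F_a,F'_a)<h_0$ for all arms, then each mean moves by less than $1/32$, and the arms outside $\cC$ remain worse than $\as$. So $\as$ is the unique best arm of $F'$ unless $h(F_a,F'_a)\ge h_0$ for some $a$, or $h(F_a,F'_a)\ge\varepsilon/(24k)$ for some $a\in\cC$. The vector $x_a=1/h_0+(24k/\varepsilon)\mathbf 1\{a\in\cC\}$ is therefore feasible. Its cost is $O(k^2)$.

Now fix $F^1,F^2,F^3$ and let $\rho_a=\max_jh(F_a,F^j_a)$. If some $\rho_a\ge h_0$, the ratio defining $C_T$ is at most $3/h_0$ at that arm. Otherwise every $F^j$ has its best arms in $\cC$. Let $u$ maximize $\rho_a$ over $\cC$. If $\rho_u<\varepsilon/(24k)$, the ratio at $\as$ is zero. If not, \eqref{eq:sandwich} gives $\Delta^j(u)\le3\varepsilon+14k\rho_u\le86k\rho_u$ for each $j$, and the ratio at $u$ is at most $258k$.
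\end{proof}

\begin{lemma}\label{lem:sim}
Let $\varepsilon=1/(20\sqrt T)$, and suppose $\Delta(a)\ge\varepsilon/2$ for all $a\ne\as$. Let $Q$ be a family of finitely supported view laws with $h(F_a,Q_a)\le\varepsilon^2+8\varepsilon\Delta(a)$ for all $a$, where $F$ is also finitely supported. If an algorithm has $R_T(F)\le\sqrt T/800$, then against $Q$ it selects $\as$ more than $T/2$ times with probability at least $3/4$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:change} with $\rho_a=\varepsilon^2+8\varepsilon\Delta(a)$ and $\beta=3\varepsilon^2T=3/400$. The threshold is never reached exactly when $\sum_{t\le T}\Delta(a^t)<\varepsilon T/4$. On this event $\as$ is selected more than $T/2$ times. Since $R_T(F)\le\varepsilon T/40$, the event has probability at least $9/10$ under $F$ by Markov's inequality. Under $Q$ its probability is at least $9/10-\sqrt{6/400}>3/4$.
\end{proof}

\paragraph{Constraint graphs.}
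A \emph{constraint graph} $H$ has edges labeled $=$ or $\ne$, together with four unlabeled edges $e_Z,e_E,e_0,e_1$ called \emph{probes}. A coloring $\chi$ of its vertices by $\{0,1,2\}$ is \emph{valid} if it satisfies all labels. Its \emph{type} is the string of bits $ZEY_0Y_1$, where a bit is $1$ if the two ends of the corresponding probe have the same color. The following lemma uses standard gadgets and is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:gadget}
Given 3CNF formulas $\varphi_0,\varphi_1$, one can compute in polynomial time a constraint graph $H$ whose valid colorings have exactly the following types:
\[
0000,\qquad1011,\qquad0110\text{ if $\varphi_0$ is satisfiable},\qquad0101\text{ if $\varphi_1$ is satisfiable}.
\]
The graph is planar, has maximum degree at most three, and remains connected when $e_0$ and $e_1$ are deleted. Valid colorings $\lo$ and $\hi$ of the first two types are computable in polynomial time, as is a valid coloring of either other type from a corresponding satisfying assignment.
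\end{lemma}

\paragraph{The instance.}
Each vertex $v$ of $H$ gives two \emph{data arms}. Each edge of $H$ gives one arm, adjacent to the four data arms of its ends. The arms of $e_0$ and $e_1$ are the \emph{contenders} $b_0$ and $b_1$. The arms of all other edges are \emph{checkers}, and we join them in a path. The resulting feedback graph has maximum degree at most six.

A valid coloring $\chi$ defines a binary reward vector. The data arms of $v$ pay $\mathbf 1\{\chi(v)=1\}$ and $\mathbf 1\{\chi(v)=2\}$, every checker pays $Z$, and $b_j$ pays $Y_j$. Let $W_\chi$ be the law of this vector after a uniformly random permutation of the three colors. Permuting colors preserves validity and type.

Suppose that exactly one of the two formulas, $\varphi_i$, is satisfiable. Let $\chi^\star$ be a valid coloring with $E=1$, and define
\begin{equation}\label{eq:instance}
\bar F=\tfrac12W_{\lo}+\tfrac12W_{\hi},\qquad F=(1-\varepsilon)\bar F+\varepsilon W_{\chi^\star}.
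\end{equation}

\begin{lemma}\label{lem:zk}
This construction has the following properties.
\begin{itemize}
\item[(a)] \emph{Soundness.} $F$ is $\varepsilon$-checkable, with $\as=b_i$ and with $\cC$ the set of checkers and contenders.
\item[(b)] \emph{Zero knowledge.} For valid $\chi$, the law under $W_\chi$ of the view at a checker depends only on $(Z,E)$ and can be sampled efficiently from these two bits. The law of the view at $b_j$ depends only on $Y_j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Arm $b_i$ has mean $(1+\varepsilon)/2$, the other arms of $\cC$ have mean $(1-\varepsilon)/2$, and data arms have mean $1/3$. Let $\cE$ be the event that the checker of $e_E$ sees two equal colors. This gives (i).

Let $r$ be legal. Its data arms encode a coloring, which is valid because every labeled edge has a checker. All checkers pay the same amount because they form a path. The checker of $e_Z$ forces this amount to be the bit $Z$ of the coloring, and the view at $b_j$ forces $r(b_j)=Y_j$. Only three types are possible, and in each of them $Y_i-Z=Y_i-Y_{1-i}=E$. This gives (ii).

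(b) The view at an arm of $\cC$ consists of the two colors on its edge and copies of its own reward. After the permutation these colors are uniform over the equal pairs or uniform over the unequal pairs. Which case occurs is determined by the label of the edge or by the bit of the probe.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $c,\gamma>0$. If an efficient algorithm satisfies \eqref{eq:goal} for binary rewards on all graphs of maximum degree at most six, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Given $(\varphi_0,\varphi_1)$, build the feedback graph above. By Lemma~\ref{lem:easy} we can choose a perfect square $T=k^{O(1)}$ such that the right side of \eqref{eq:goal} is at most $\sqrt T/800$ on all checkable instances with $k$ arms. Let $\varepsilon=1/(20\sqrt T)$.

Run the algorithm, clocked to its time bound, against the following simulator $Q$. When it selects a checker, draw $(Z,E)$ from $\{00,10,01\}$ with probabilities $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon$, and sample the view by Lemma~\ref{lem:zk}(b). When it selects any other arm $a$, sample the view from $\bar F_a$. Output the index of the contender that is selected more often. This takes polynomial time and uses no satisfying assignment. The error from sampling with fair coins can be made negligible.

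Suppose that exactly one formula $\varphi_i$ is satisfiable, and let $F$ be as in \eqref{eq:instance}. We compare $F_a$ with $Q_a$.
\begin{itemize}
\item At a checker they are equal.
\item At $b_j$ they are mixtures of the same two laws, with weights $(1\pm\varepsilon)/2$ and $1/2$ respectively. So $h(F_a,Q_a)\le\varepsilon^2$ by \eqref{eq:div} and data processing.
\item Outside $\cC$ we have $h(F_a,Q_a)\le\TV(F,\bar F)\le\varepsilon\le8\varepsilon\Delta(a)$.
\end{itemize}
By Lemma~\ref{lem:zk}(a) and the choice of $T$, we have $R_T(F)\le\sqrt T/800$. Lemma~\ref{lem:sim} shows that the output is $i$ with probability at least $3/4$. Repetition makes the error exponentially small.

We finish with the self-reduction of Even, Selman and Yacobi \cite{ESY84}. Given a formula $\varphi$, fix its variables one at a time by applying this procedure to the two restrictions of the current formula. If both are satisfiable, either answer is acceptable. If exactly one is, the procedure finds it. Accept only if the final assignment satisfies $\varphi$. This is an RP algorithm for 3SAT.
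\end{proof}

The same construction shows that the optimal constant is itself out of reach, even when $F$ is known.

\begin{corollary}
Given $G$ and a binary instance $F$ as a list of at most $18$ atoms, it is NP-hard to approximate $\cs(F)$ within a factor $2^k$.
\end{corollary}
\begin{proof}
Take $\varphi_0$ with a known satisfying assignment, let $\chi^\star$ have type $0110$, and define $F$ by \eqref{eq:instance} with $\varepsilon=8^{-k}$. If $\varphi_1$ is unsatisfiable, then $\cs(F)=O(k^2)$. Otherwise let $\chi'$ have type $0101$ and put
\[
F'=F+\tfrac{2\varepsilon}3\bigl(W_{\chi'}-W_{\chi^\star}+W_{\hi}-W_{\lo}\bigr).
\]
Under $F'$ the arm $b_1$ beats $b_0$. By Lemma~\ref{lem:zk}(b) and data processing, $\KL(F_a\|F'_a)$ is zero at $b_0$ and $O(\varepsilon^2)$ at the other arms of $\cC$. At a data arm it is at most the divergence between the mixture weights, which is $O(\varepsilon)$. So it is $O(\varepsilon\Delta(a))$ at every arm, and $\cs(F)=\Omega(1/\varepsilon)$.
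\end{proof}

\section{Treewidth and degree}\label{sec:tw}
Theorem~\ref{thm:main} builds the feedback graph from the formula. We now show that any bounded-degree graph of large treewidth will do.

\paragraph{Treewidth.}
A graph $H'$ is an \emph{induced minor} of $G$ if its vertices correspond to disjoint connected vertex sets of $G$, called branch sets, which are adjacent exactly when the vertices are. Korhonen \cite{Kor23} proved that there is a function $f(n,D)=O(n^{10}+2^{D^5})$ such that every graph of maximum degree at most $D$ and treewidth at least $f(n,D)$ has the $n\times n$ grid as an induced minor.

\begin{theorem}\label{thm:tw}
Let $\mathcal G$ be any family of graphs of bounded degree, and fix $c,\gamma>0$. Suppose that an efficient algorithm satisfies \eqref{eq:goal} on $\mathcal G$ whenever rewards lie in a given set of six rationals of $O(\log T)$ bits. Then there is $\kappa>0$ with the following property. For every $G\in\mathcal G$ with $k$ vertices and large enough treewidth $w$, satisfiability of 3CNF formulas of size at most $w^\kappa$ is decided by a circuit of size $k^{O(1)}$.
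\end{theorem}

So if 3SAT requires circuits of size $2^{n^{\Omega(1)}}$ for all large $n$, then $w\le(\log k)^{O(1)}$ throughout $\mathcal G$. Conversely, if $w=O(\log k)$, then UCR is efficient and satisfies \eqref{eq:goal} for every $\gamma<1/2$ and a suitable $c$.

\begin{proof}
Let $H$ come from Lemma~\ref{lem:gadget}. It has a planar drawing along the lines of a grid of polynomial size \cite{Val81}. After scaling by eight, the drawing is an induced subgraph of a grid, in which every edge of $H$ is subdivided at least seven times. For small enough $\kappa$, this subdivision is an induced minor of $G$.

Let $B_v$ be the branch set of a vertex $v$ of $H$. For each edge $e=uv$, take a shortest path from $B_u$ to $B_v$ through the branch sets that subdivide $e$, and let $P_e$ be its interior. Then $P_e$ is an induced path with at least seven vertices. Only its first vertex has neighbors in $B_u$, and only its last has neighbors in $B_v$. There are no other edges between distinct sets among the $B_v$ and $P_e$.

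We define the reward vector of a valid coloring $\chi$. Arms outside these sets pay $0$. Every other arm has a \emph{bit} and a \emph{color}, and pays
\[
(1-2\eta)\cdot\text{bit}+\eta\cdot\text{color},\qquad\eta=\varepsilon/16.
\]
This takes six values and determines both the bit and the color. Arms of $B_v$ have color $\chi(v)$. The first three arms of $P_{uv}$ have color $\chi(u)$ and the rest have color $\chi(v)$. All bits equal $Z$. We make one exception on each of $P_{e_0}$ and $P_{e_1}$. The fourth arm of $P_{e_j}$ is the contender $b_j$, with bit $Y_j$ and constant color $1$, and its two neighbors on the path have bit $0$. The checkers are all remaining arms of the sets $B_v$ and $P_e$. Define $F$ by \eqref{eq:instance}.

We verify the two properties of Lemma~\ref{lem:zk}. Apart from constants, a checker sees $Z$ and the colors of one vertex of $H$ or of one edge other than $e_0,e_1$. The contender $b_j$ sees only $Y_j$ and the two colors of $e_j$. This gives (b).

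For (a), arms that are neither checkers nor contenders have mean at most $\eta$, so their gaps exceed $1/8$. Let $\cE$ be the event that the third and fourth arms of $P_{e_E}$ have the same color. The checkers form a connected subgraph because $H-e_0-e_1$ is connected, so they share one bit in any legal vector. Every edge along which a color is copied has a checker as an endpoint, and so does the edge where the two colors of a labeled edge meet. A legal vector therefore encodes a valid coloring. As before, the common bit is $Z$ and the bit of $b_j$ is $Y_j$. Hence $|r(b_i)-r(a)-E|\le3\eta\le\varepsilon/4$ for every other checker or contender $a$.

The proof of Theorem~\ref{thm:main} used only these two properties. It now gives a randomized algorithm for 3SAT that runs in time $k^{O(1)}$, given $G$ and its induced grid minor as advice. Amplifying and fixing the random bits \cite{Adl78} gives the circuit.
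\end{proof}

For the family of square grids no advice is needed, and the conclusion is $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Degree and reward values.}
Finally, the factor $q^{D+1}$ in Theorem~\ref{thm:ucr} must grow exponentially in $D$ and polynomially in $q$. This holds even for treewidth two and unlimited computation.

\begin{proposition}\label{prop:degree}
For every $T$ and every algorithm, some checkable instance has $R_T\ge\sqrt T/800-2$. It can be taken to have binary rewards on $K_{2,d}$ with $d=O(\log T)$, or $O(T^3)$ reward values on a path of three arms.
\end{proposition}
\begin{proof}
Let $b_0$ and $b_1$ be adjacent to $d$ middle arms. Fix a set $\mathcal X$ of reward vectors for the middle arms, of even size $M\ge T^3$, whose coordinates have averages at most $1/3$. For $d=1$ take $M$ values in $[0,1/3]$. For binary rewards take the vectors with a single $1$ in each block of four coordinates, so that $M=2^{d/2}$.

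Let $\varepsilon=1/(20\sqrt T)$, let $i\in\{0,1\}$, and let $\pi:\mathcal X\to\{0,1\}$ be balanced. In the instance $F^{i,\pi}$ the middle arms pay a uniform $X\in\mathcal X$, and both $b_0$ and $b_1$ pay $\pi(X)$. The exception is that, when $\pi(X)=0$, the arm $b_i$ pays $1$ with probability $2\varepsilon$. This is $\varepsilon$-checkable with $\cC=\{b_0,b_1\}$ and $\cE=\{r(b_i)>\pi(X)\}$.

Let $F^i$ be the same instance with $X$ made independent of $(r(b_0),r(b_1))$. It has the same means. Draw $\pi$ uniformly and condition on all $T$ reward pairs of $b_0,b_1$. The law of $(X^1,\dots,X^T)$ is invariant under permutations of $\mathcal X$, and its entries are distinct with probability at least $1-T^2/M$. The same is true under $F^i$. So the two reward sequences are within $2T^2/M$ in total variation, and $\E_\pi R_T(F^{i,\pi})\ge R_T(F^i)-2$.

Let $Q$ be the family of view laws of $F^i$ with the bonus removed. It does not depend on $i$, and it satisfies the hypothesis of Lemma~\ref{lem:sim} for both $F^0$ and $F^1$. The conclusion of that lemma cannot hold for both $b_0$ and $b_1$. So $R_T(F^i)>\sqrt T/800$ for some $i$.
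\end{proof}

\section{Conclusion}
Correlated side observations can remove the dependence of the regret on the gaps. One algorithm captures this gain on every instance with bounded degree and boundedly many reward values, and no efficient algorithm does unless $\mathrm{NP}=\mathrm{RP}$. We close with three comments.
\begin{itemize}
\item The barrier comes from the assumption that all views are restrictions of one random vector. The regret bounds of Theorems~\ref{thm:local} and~\ref{thm:ucr} use only convexity of the model. They therefore also hold in the larger model of all families of view laws that agree on overlaps, with $C_T$ defined in that model. There UCR is efficient on every bounded-degree graph.
\item Our finite-time upper and lower bounds are a factor $\tilde O(k)$ apart. We also do not determine the power of $\log k$ at which treewidth becomes an obstacle.
\item The hard instances rely on constraints that hold with probability one. It would be interesting to know how much of the gap survives when each arm also has independent noise that is large compared with the gaps between the means.
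\end{itemize}

\begin{thebibliography}{APCSS22}\small
\bibitem[Adl78]{Adl78} L.~Adleman. Two theorems on random polynomial time. \emph{FOCS}, 1978.
\bibitem[APCSS22]{APCSS22} A.~Atsidakou, O.~Papadigenopoulos, C.~Caramanis, S.~Sanghavi, S.~Shakkottai. Asymptotically-optimal Gaussian bandits with side observations. \emph{ICML}, 2022.
\bibitem[BES14]{BES14} S.~Buccapatnam, A.~Eryilmaz, N.~Shroff. Stochastic bandits with side observations on networks. \emph{SIGMETRICS}, 2014.
\bibitem[BG20]{BG20} A.~Broadbent, A.~Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{FOCS}, 2020.
\bibitem[BS23]{BS23} T.~Berrett, R.~Samworth. Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility. \emph{Annals of Statistics}, 2023.
\bibitem[CHK16]{CHK16} A.~Cohen, T.~Hazan, T.~Koren. Online learning with feedback graphs without the graphs. \emph{ICML}, 2016.
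\bibitem[CKLB12]{CKLB12} S.~Caron, B.~Kveton, M.~Lelarge, S.~Bhagat. Leveraging side observations in stochastic bandits. \emph{UAI}, 2012.
\bibitem[CL15]{CL15} T.~Cai, M.~Low. A framework for estimation of convex functions. \emph{Statistica Sinica}, 2015.
\bibitem[CMP17]{CMP17} R.~Combes, S.~Magureanu, A.~Prouti\`ere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
\bibitem[CSH08]{CSH08} V.~Chandrasekaran, N.~Srebro, P.~Harsha. Complexity of inference in graphical models. \emph{UAI}, 2008.
\bibitem[DGM11]{DGM11} D.~Di~Castro, C.~Gentile, S.~Mannor. Bandits with an edge. arXiv:1109.2296, 2011.
\bibitem[DM23]{DM23} K.~Dong, T.~Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.
\bibitem[ESY84]{ESY84} S.~Even, A.~Selman, Y.~Yacobi. The complexity of promise problems with applications to public-key cryptography. \emph{Information and Control}, 1984.
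\bibitem[FKQR21]{FKQR21} D.~Foster, S.~Kakade, J.~Qian, A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[GJS76]{GJS76} M.~Garey, D.~Johnson, L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1976.
\bibitem[GL97]{GL97} T.~Graves, T.~L.~Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 1997.
\bibitem[GMS19]{GMS19} A.~Garivier, P.~M\'enard, G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 2019.
\bibitem[GMW91]{GMW91} O.~Goldreich, S.~Micali, A.~Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. \emph{Journal of the ACM}, 1991.
\bibitem[KLLM22]{KLLM22} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.
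\bibitem[Kor21]{Kor21} T.~Korhonen. A single-exponential time 2-approximation algorithm for treewidth. \emph{FOCS}, 2021.
\bibitem[Kor23]{Kor23} T.~Korhonen. Grid induced minor theorem in graphs of small degree. \emph{Journal of Combinatorial Theory, Series B}, 2023.
\bibitem[LR85]{LR85} T.~L.~Lai, H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
\bibitem[LS17]{LS17} T.~Lattimore, C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[LTW20]{LTW20} T.~Lykouris, \'E.~Tardos, D.~Wali. Feedback graph regret bounds for Thompson Sampling and UCB. \emph{ALT}, 2020. arXiv:1905.09898.
\bibitem[Meh23]{Meh23} N.~Mehta. An improved regret analysis for UCB-N and TS-N. arXiv:2305.04093, 2023.
\bibitem[MMZ22]{MMZ22} T.~Marinov, M.~Mohri, J.~Zimmert. Stochastic online learning with feedback graphs: finite-time and asymptotic optimality. \emph{NeurIPS}, 2022.
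\bibitem[MS11]{MS11} S.~Mannor, O.~Shamir. From bandits to experts: on the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem[Pit91]{Pit91} I.~Pitowsky. Correlation polytopes: their geometry and complexity. \emph{Mathematical Programming}, 1991.
\bibitem[Pos75]{Pos75} E.~Posner. Random coding strategies for minimum entropy. \emph{IEEE Transactions on Information Theory}, 1975.
\bibitem[PPV20]{PPV20} P.~Perrault, V.~Perchet, M.~Valko. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. \emph{COLT}, 2020.
\bibitem[RV14]{RV14} D.~Russo, B.~Van~Roy. Learning to optimize via information-directed sampling. \emph{NeurIPS}, 2014.
\bibitem[SBV23]{SBV23} E.~M.~Saad, G.~Blanchard, N.~Verzelen. Covariance-adaptive best arm identification. \emph{NeurIPS}, 2023.
\bibitem[Val81]{Val81} L.~Valiant. Universality considerations in VLSI circuits. \emph{IEEE Transactions on Computers}, 1981.
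\bibitem[Vor62]{Vor62} N.~Vorob'ev. Consistent families of measures and their extensions. \emph{Theory of Probability and its Applications}, 1962.
\bibitem[WF23]{WF23} A.~Wagenmaker, D.~Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. \emph{COLT}, 2023.
\bibitem[WGS15]{WGS15} Y.~Wu, A.~Gy\"orgy, C.~Szepesv\'ari. Online learning with Gaussian payoffs and side observations. \emph{NeurIPS}, 2015.
\bibitem[WJ08]{WJ08} M.~Wainwright, M.~Jordan. Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning}, 2008.
\bibitem[ZCDL16]{ZCDL16} Y.~Zhu, S.~Chatterjee, J.~Duchi, J.~Lafferty. Local minimax complexity of stochastic convex optimization. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Supplementary material from Section~\ref{sec:warm}}\label{app:warm}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:asym}]
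Assume that the limit inferior is finite, and let $n_a(T)$ count the selections of $a$. Pass to a subsequence that attains the limit inferior and along which $\E n_a(T)/\ln T\to x_a<\infty$ for all $a\ne\as$.

Suppose that $F''$ has a unique best arm different from $\as$. Apply the chain rule and data processing to the event $n_{\as}(T)\ge T/2$. By consistency this gives the standard inequality \cite{LR85,GMS19}
\begin{equation}\label{eq:lr}
\sum_a\E n_a(T)\,\KL(F_a\|F''_a)\ge(1-o(1))\ln T.
\end{equation}

We claim that $\sum_{a\ne\as}x_a\KL(F_a\|F'_a)\ge1$ for every $F'\in\Alt(\as)$ with $F'_{\as}=F_{\as}$ and all these divergences finite. Let $b\ne\as$ be a best arm of $F'$. The means on $N[\as]$ are unchanged, so $b\notin N[\as]$. Also $\mu'(b)<1$, since otherwise $\KL(F_b\|F'_b)$ would be infinite. Obtain $F''$ from $F'$ by resetting $r(b)$ to $1$ with probability $\theta$. Then $b$ is the unique best arm, $F''_{\as}=F_{\as}$, and each divergence grows by at most $-\ln(1-\theta)$. The claim follows from \eqref{eq:lr} as $\theta\to0$.

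Fix $\xi>0$. Let $x^M_{\as}=M$ and $x^M_a=(1+\xi)(x_a+\xi)$ for $a\ne\as$. Suppose that $x^M$ is infeasible for every integer $M\ge1$, and let $F'\in\Alt(\as)$ be a weak limit point of violating instances. Lower semicontinuity gives $F'_{\as}=F_{\as}$ and
\[
(1+\xi)\sum_{a\ne\as}(x_a+\xi)\KL(F_a\|F'_a)\le1,
\]
which contradicts the claim. So some $x^M$ is feasible, and $\cs(F)\le(1+\xi)\sum_{a\ne\as}(x_a+\xi)\Delta(a)$. Letting $\xi\to0$ completes the proof.
\end{proof}

\section{Supplementary material from Section~\ref{sec:hard}}\label{app:hard}
\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Give $\varphi_0$ and $\varphi_1$ disjoint variables, and add variables $Z,E,Y_0,Y_1$. Let $\psi$ contain twelve clauses that exclude all values of $ZEY_0Y_1$ other than the four listed. For each clause $C$ of $\varphi_j$, also include $\neg E\vee\neg Y_j\vee C$. The satisfying assignments of $\psi$ realize exactly the stated types. For the types $0000$ and $1011$, the remaining variables can be set arbitrarily.

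Apply the textbook reduction from satisfiability to $3$-coloring. It has a triangle on three vertices \emph{true}, \emph{false} and \emph{base}. Each variable and its negation form a triangle with \emph{base}. Each clause has a chain of OR gadgets whose output is adjacent to \emph{false} and \emph{base}. The graph is connected. Read a variable as $1$ when it has the color of \emph{true}. Then proper colorings induce exactly the satisfying assignments, and a coloring is easily computed from an assignment. Label all edges $\ne$, and add probes from \emph{true} to $Z,E,Y_0,Y_1$.

Draw this graph in the plane with polynomially many crossings. Replace each edge by a path of $=$ edges followed by one uncrossed edge of the original kind, so that each $=$ edge is crossed at most once. Replace each crossing pair by the crossover gadget of \cite{GJS76}, with its edges labeled $\ne$. This gadget is a connected planar graph of constant size with four terminals on its outer face. A coloring of the terminals extends to a proper coloring exactly when opposite terminals agree. Finally, replace each vertex by a path of $=$ edges with one copy for each incident edge, in their cyclic order.

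The result is planar and has maximum degree at most three. Each step preserves the set of types, allows valid colorings to be extended in polynomial time, and preserves connectivity of the graph without its probes.
\end{proof}
\end{document}
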